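# The temporal resolution limit of Granger causality

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed interactions in physiological recordings seldom stay fixed for long. They are commonly summarised by averaging Granger causality over time windows, although short windows bias the fit and long windows mix different regimes. We show that this dilemma can be avoided, and we locate the real limit on temporal resolution. Consider a Gaussian autoregression of order $p$ with $d$ channels, whose parameters jump at unknown times at least $L$ samples apart. If $L\ge(4p+2)(d+2)$, the average Granger causality can be estimated uniformly consistently from one recording, even when $L$ stays fixed as the length $T$ grows. If the source has more than $L$ channels, no estimator is uniformly consistent. An explicit estimator has error $O(T^{-1/2}+e^{-c\sqrt L})$. It therefore keeps the parametric rate with order $T/\log^2T$ change-points, without locating any of them, whereas no estimator attains that rate for fixed $L$. Finally, when the coefficients may change at every sample, consistent estimation is possible exactly when the noise covariance is constant, the model is of first order and the source is a single channel.

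## Introduction

Granger causality measures how much the past of one signal helps to predict another (Granger, 1969; Geweke, 1982, 1984). For Gaussian processes it equals twice the transfer entropy (Barnett et al., 2009). It is normally computed from a multivariate autoregressive (MVAR) model with constant parameters. Neural data often violate this assumption, and time-varying (TV-MVAR) models have been fitted with short windows (Ding et al., 2000) and with Kalman filters (Havlicek et al., 2010).

A different question was raised in (Luo et al., 2013): how can one estimate a single *global* index of directed influence when nothing is known about the change-points? That paper introduced the average and cumulative Granger causalities. It showed that coefficients of opposite sign cancel in a long window, while a window of length $n$ produces a spurious causality of about $1/n$. A search for change-points was proposed to balance the two errors. When regimes have bounded length, however, neither error is removed by recording for longer. It remained unclear whether the index can then be learned at all.

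Several neighbouring problems have been solved. Time averages of nonlinear functionals were estimated at the parametric rate in (Mies, 2023), under a variation bound that permits only boundedly many jumps of a given size. Change-points of autoregressions were located in (Safikhani and Shojaie, 2022), for regimes whose lengths grow with the sample. Dense unknown change-points were treated in (Hao et al., 2023), for a quadratic functional of independent observations. Switching autoregressions with finitely many regimes were shown to be identifiable in (Balsells-Rodas et al., 2024, 2026). Continuous distributions of coefficients have been studied in short panels (Lee, 2026; Song et al., 2026; Tang and Yu, 2026), where the division of the data into independent units is known. In our problem the regimes form a continuum, their boundaries are hidden, and each starts from the state left by its predecessor.

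We address two questions:

(1) How long must the parameters stay constant for the global index to be determined by the data?

(2) How long must they stay constant for it to be estimated at the same rate as in a static model?

The first answer is a finite number of samples. For the unconditional causality of a first-order model with constant noise and a source of $m$ channels, this number lies between $m$ and $6m+12$, whatever the size of the target. The spatial extent of the source thus sets the attainable temporal resolution. The second answer must grow with $T$, but order $\log^2T$ is enough. Formal statements and proofs are given in Appendices A to E.

## Materials and Methods

*TV-MVAR Model with a Minimum Dwell Time*

We observe $z_1,\dots,z_T\in\mathbb R^d$ from the causal solution of

$$z_t=A_tZ_{t-1}+Q_t^{1/2}\varepsilon_t,\qquad Z_{t-1}=(z_{t-1};\dots;z_{t-p}),\qquad t\in\mathbb Z, \tag{1}$$

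where the $\varepsilon_t$ are independent $N(0,I)$ vectors. The parameters $\theta_t=(A_t,Q_t)$ form an unknown deterministic path $\theta$ in a known compact set $\Theta$. We assume that $Q$ is positive definite on $\Theta$, and that every product of $j$ companion matrices from $\Theta$ has norm at most $C\rho^j$, with $\rho<1$. For the negative results only, we also assume that $\Theta$ contains a neighbourhood of the white noise model $(0,I)$.

A *change-point* is a time $t$ with $\theta_t\ne\theta_{t-1}$. Let $\mathcal P_L$ be the set of paths whose change-points are at least $L$ apart, and let $\mathcal P_L^c$ be the subset on which $Q_t$ does not depend on $t$. We call $L$ the *dwell time*. The jumps may be arbitrarily small, and $\mathcal P_1$ contains every path.

*Average and Cumulative Granger Causalities*

Divide the channels into a target $x$, a source $y\in\mathbb R^m$ and a possibly empty set of conditioning channels. For a stable static model $u=(A,Q)$, Geweke's measure is

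$$F(u)=\log\det\Sigma^R-\log\det Q_{xx},\qquad \Sigma^R=Q_{xx}+B\Phi B^\top. \tag{2}$$

Here $\Sigma^R$ is the error covariance for predicting $x_t$ from the past of all channels except $y$. The matrix $\Phi\succ0$ is the error covariance for $(y_{t-1};\dots;y_{t-p})$ given the same information, and $B$ is the block of $A$ that maps these lags to $x_t$.

We use three known facts (Gutknecht and Barnett, 2023, Section 3.1 of the arXiv version). First, $\Sigma^R$ and $F$ are analytic on the set of stable models. Second, $\Phi$ depends only on $Q$ and the columns of $A$ that multiply $y$. Third, if $B=0$, $Q=I$ and $y$ drives no other channel, then $\Phi$ is the stationary covariance of $p$ consecutive values of the autoregression defined by the $yy$-blocks of $A$.

Without conditioning channels, Kolmogorov's prediction formula and the Schur complement also give

$$F(u)=\frac1{2\pi}\int_0^{2\pi}\log\det\Xi_{yy}(\omega)\,d\omega-\log\det(Q^{-1})_{yy}, \tag{3}$$

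where $\Xi$ is the inverse of the spectral density.

For a function $f$ on $\Theta$, put

$$\bar f_T=\frac1T\sum_{t=1}^Tf(\theta_t).$$

Thus $\bar F_T$ is the *average Granger causality* of (Luo et al., 2013), taken with the true change-point set and with Geweke's measure in each regime. The *cumulative Granger causality* is obtained by averaging $\Sigma^R$ and $Q_{xx}$ before taking logarithms. More generally, for a function $\varphi$ of the whole path, put $\bar\varphi_T=T^{-1}\sum_{t=1}^T\varphi(S^t\theta)$, where $S$ is the shift. Paths carry the product topology.

*Estimability and Detectability*

The minimax risk on a class of paths $\mathcal P$ is

$$R_T(\varphi,\mathcal P)=\inf_{\hat\varphi}\ \sup_{\theta\in\mathcal P}E_\theta|\hat\varphi-\bar\varphi_T|.$$

We call $\varphi$ *estimable* on $\mathcal P$ if this risk tends to zero. We call causality *detectable* if, for each $\delta>0$, the hypothesis $\bar F_T=0$ can be tested against $\bar F_T\ge\delta$ with both error probabilities tending to zero uniformly. Constants $c,C>0$ may depend on $\Theta$ and on the functional, but not on $T$, $L$ or the path.

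*Minimum-distance Estimator*

For a shift-invariant law $\pi$ on $\mathcal P$, let $P_\pi=\int P_\theta\,d\pi(\theta)$. Choose smooth, compactly supported functions $g_1,g_2,\dots$ of finitely many observations, bounded by one, whose expectations determine the law of a process. Let $\hat g_k$ be the average of $g_k$ over all shifts that fit in the recording, or zero if none fits. Set

$$D_T(\pi)=\sum_k2^{-k}|\hat g_k-P_\pi g_k|. \tag{4}$$

In a fixed dense sequence of invariant laws, let $\hat\pi$ be the first with $D_T(\hat\pi)\le\inf D_T+1/T$. The estimate of $\bar\varphi_T$ is $\int\varphi\,d\hat\pi$. Invariant laws serve only as a device here; the true path need not be drawn from one.

*Secant Estimator*

Let $V_t=(z_t;Z_{t-1})$ and $X_t=V_tV_t^\top$. Let $\mathcal T$ be the space of symmetric block Toeplitz matrices of the same size. We identify a stable model with the stationary covariance of $V_t$. By the Yule–Walker equations, this is a bijection onto the positive definite part of $\mathcal T$ (Whittle, 1963), analytic in both directions. Let $\mathcal C$ be the convex hull of $\Theta$ in these coordinates.

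For a model $v$, put $H_v=(A(v);I_{pd})$. Let $\Pi_v$ project the symmetric matrices onto $\mathcal T$ along $\{H_vYH_v^\top:Y=Y^\top\}$. Lemma C1 shows that this projection exists. For $f$ analytic on the stable models, define

$$h(u,v;X)=f(v)+\int_0^1Df\big(v+s(u-v)\big)[\Pi_vX-v]\,ds. \tag{5}$$

This function is affine in $X$. For some $r_0>0$, its coefficients extend to bounded holomorphic functions on $\mathcal U\times\mathcal U$, where $\mathcal U$ is the complex $r_0$-neighbourhood of $\mathcal C$. Put $r=r_0/(2e)$ and

$$n=\min\{\lfloor\sqrt L/3\rfloor,\lfloor T^{1/4}\rfloor\}.$$

For each time $t$ and each sign $\pm$, proceed as follows.

1) For $i=0,\dots,n$, average $X_{t\pm s}$ over $(2i+1)n<s\le(2i+2)n$. Let $Y_i$ be the orthogonal projection of this average onto $\mathcal T$.

2) Let $\bar u$ be the point of $\mathcal C$ nearest to $Y_0$. For $i\ge1$, let $W_i$ be the point nearest to $Y_i-\bar u$ in the closed ball of radius $r$ about zero.

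3) Define the linear functional

$$\mathcal L_t^\pm g=\sum_{j=0}^n\frac1{j!}D^jg(\bar u)[W_1,\dots,W_j].$$

The estimator is

$$\hat f=\frac1T\sum_t\hat f_t,\qquad \hat f_t=(\mathcal L_t^-\otimes\mathcal L_t^+)\,h(\cdot,\cdot\,;X_t), \tag{6}$$

where $\mathcal L_t^-$ acts on $u$ and $\mathcal L_t^+$ on $v$. The sum runs over the times for which all required observations are available. If $n<2p$, we set $\hat f=0$.

## Results

*Consistency with a Bounded Dwell Time*

If $L\ge(4p+2)(d+2)$, every continuous function of the path is estimable on $\mathcal P_L$ (Theorem B2). For a bivariate first-order model, 24 samples per regime suffice. The theorem covers the average and cumulative Granger causalities. It also covers the causality computed under the actual nonstationary law, transients included, with a reduced regression of any fixed order.

The proof gives a nonparametric identification theorem. Among all stationary coefficient processes with this dwell time, the law of the data determines the entire law of the coefficient process. The order $pd$ is sharp for this statement, because some polynomial in the coefficients is not estimable when $2L\le p(d-1)$ (Theorem D2).

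*Dwell Time Required by the Source*

If $L<m$, then $F$ is not estimable, even when the noise covariance and the change-points are known (Theorem D2). Two coefficient processes can then generate exactly the same distribution of data and have different average causalities. Conversely, $L\ge6m+12$ suffices for the unconditional causality of a first-order model with constant noise (Theorem B2). The target may be so large that each regime has far fewer samples than regressors.

*Parametric Accuracy with Dense Change-points*

The secant estimator satisfies

$$\sup_{\theta\in\mathcal P_L}E_\theta|\hat f-\bar f_T|\le C\big(T^{-1/2}+e^{-c\sqrt L}\big)$$

for every analytic $f$ (Theorem C2). This gives the same bound for both global causalities. The minimax risk for $F$ is therefore of order $T^{-1/2}$ once $L\ge C\log^2T$. For every fixed $L$, it is of strictly larger order (Theorem C3).

*Coefficients That Change at Every Sample*

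Theorem E1 gives the complete classification for $L=1$, shown in Table 1. In a first-order network with constant noise, all time-averaged pairwise conditional causalities are estimable without any assumption on the time variation. This holds although each sample brings $d^2$ new coefficients and only $d$ observations.

**Table 1.** Average Granger causality under arbitrary time variation.

| Noise covariance | Order and source size | Detectable | Estimable |
|---|---|---|---|
| Constant | $p=m=1$ | Yes | Yes |
| Constant | $pm\ge2$ | Yes | No |
| Time-varying | Any | No | No |

## Discussion

*Why Change-points Need Not Be Located*

The dwell time guarantees that at least one side of each sample lies in the same regime as that sample. Formula (5) returns the correct value when either of its two model arguments is correct, however wrong the other may be. Consequently, the estimator never has to decide which side to trust. Its variance stays of order $1/T$ because distant blocks enter with geometrically small weights.

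*Relation to Earlier Techniques*

Formula (5) replaces the tangent correction of (Mies, 2023) by a secant between the two sides. For the square of a scalar mean, it reduces to the combination of lags one and two used in (Hao et al., 2023). Taylor expansions with independently estimated factors appear in (Koltchinskii and Li, 2023). A related high-order bias correction for panels is developed in (Beyhum et al., 2026).

Passing from an arbitrary parameter sequence to a mixing law is the compound decision idea of (Robbins, 1951). Evaluating densities where the regressors vanish resembles the use of stayers in (Graham and Powell, 2012). Our counterexamples build on the differential identities of (John, 1938) and the mean value theorem of (Ásgeirsson, 1937). A related failure of identification for random coefficients appears in (Masten, 2018). The link between parametric rates and unbiased estimation used in Theorem C3 is classical (van der Vaart, 1991).

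*Remaining Questions*

Theorems B2 and E1 give no rate of convergence, and the minimum-distance estimator is not proposed as a practical algorithm. We have not found the exact critical dwell time, or the exact growth of $L$ needed for the parametric rate. The results assume zero-mean Gaussian noise and a known bound on the order. They do not cover measurement noise or haemodynamic filtering.

## Conclusions

A global Granger causality can be estimated even when no individual regime can. A bounded dwell time gives consistency, and a dwell time of order $\log^2T$ gives the accuracy of a static model up to a constant factor. There is nevertheless a limit that no method can pass: a source of $m$ channels requires regimes of at least $m$ samples.

## Appendix A: From identification to uniform consistency

The stability assumption gives

$$z_t=\sum_{j\ge0}\psi_{t,j}\varepsilon_{t-j},\qquad\|\psi_{t,j}\|\le C\rho^j, \tag{A1}$$

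where $\psi_{t,j}$ is continuous in $\theta_{t-j},\dots,\theta_t$. Hence $\theta\mapsto P_\theta$ is weakly continuous, and the covariance matrix of the observations has norm at most $C$. The Gaussian Poincaré inequality then gives, for locally Lipschitz $G$,

$$\operatorname{Var}_\theta G\le C\sum_tE_\theta|\nabla_{z_t}G|^2. \tag{A2}$$

The sets $\mathcal P_L$ and $\mathcal P_L^c$ are compact and shift-invariant. Let $\mathcal P$ be either of them.

***Lemma A1.*** *Let $\varphi$ be continuous on $\mathcal P$. Suppose that $P_\pi=P_{\pi'}$ implies $\int\varphi\,d\pi=\int\varphi\,d\pi'$ for all ergodic $\pi,\pi'$. Then $\varphi$ is estimable by the minimum-distance estimator.*

*Proof.* We first extend the hypothesis to all invariant laws. If $e$ is ergodic, so is $P_e$, since it is a factor of the product of $e$ and an i.i.d. process. Suppose that $P_\pi=P_{\pi'}$. By uniqueness of the ergodic decomposition, the map $e\mapsto P_e$ sends the decompositions of $\pi$ and $\pi'$ to the same measure. We can therefore couple their components so that $P_e=P_{e'}$ almost surely. Integration gives $\int\varphi\,d\pi=\int\varphi\,d\pi'$.

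Now take any sequence of paths $\theta^{(T)}$. Every subsequence has a further subsequence on which $T^{-1}\sum_{t=1}^T\delta_{S^t\theta^{(T)}}$ converges to an invariant law $\pi$. Along it, $\bar\varphi_T\to\int\varphi\,d\pi$ and $E\hat g_k\to P_\pi g_k$. By (A2), $\operatorname{Var}\hat g_k\to0$.

Thus $D_T(\pi)$ and $D_T(\hat\pi)$ tend to zero in probability, and so does $\sum_k2^{-k}|P_{\hat\pi}g_k-P_\pi g_k|$. Compactness of the set of invariant laws and the first paragraph imply that $\int\varphi\,d\hat\pi\to\int\varphi\,d\pi$ in probability. Since $\varphi$ is bounded and the paths were arbitrary, the maximal risk tends to zero. □

Let $w(\theta)$ be the density of $Z_0$ at the origin. The covariance of $Z_0$ is positive definite and continuous in $\theta$, so $c\le w\le C$. Write $\mathsf N_Q$ for the $N(0,Q)$ density. The finite-dimensional densities of $P_\pi$ are continuous. Hence $P_\pi$ determines their values at $Z_0=0$, namely

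$$\Lambda_N(z)=\int w(\theta)\prod_{t=1}^N\mathsf N_{Q_t}(z_t-A_tZ_{t-1})\,d\pi(\theta). \tag{A3}$$

If $\pi$ is ergodic on $\mathcal P_L^c$, then $Q$ is almost surely constant. It is determined by $\Lambda_1$, which is proportional to $\mathsf N_Q$.

## Appendix B: Identification with a bounded dwell time

Let $\mathbb K$ be a compact set of quadratic forms on $(\mathbb R^q)^{p+1}$. For a sequence $(K_t)$ in $\mathbb K$ and a finitely supported sequence $z$, define the symmetric matrix $J$ and the function $e_z$ by

$$z^\top Jz=\sum_tK_t(z_{t-p},\dots,z_t),\qquad e_z=\exp(-z^\top Jz/2).$$

When $K_t\equiv u$, the matrix $J$ is block Toeplitz. Call $\sigma(u)=(J_{t,t-l})_{l=0}^p$ its *symbol*. For any symbol $\sigma$, let $J(\sigma)$ be the corresponding symmetric banded matrix.

We regard $e_z$ as a function on the sequences $(K_t)$ with dwell time $L$. For an interval $I=[a,b]$, let $\mathcal V(I)$ be the uniformly closed span of the $e_z$ with $z$ supported in $[a,b-p]$. These spaces have three properties:

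- $\mathcal V(I)$ contains the constants, and its elements depend only on $(K_t)_{t\in I}$.
- $\mathcal V(I)$ contains all powers of $z^\top Jz$ for such $z$, as is seen by differentiating $e_{\sqrt s z}$ at $s=0$.
- If $I,I'\subset I''$ are disjoint, then $\mathcal V(I)\mathcal V(I')\subset\mathcal V(I'')$, because $e_ze_{z'}=e_{z+z'}$.

***Lemma B1.*** *Suppose that $\sigma$ is injective on $\mathbb K$ and that $L\ge L_0=(4p+2)(q+2)$. If $[a,b]$ has length at least $L_0$, every continuous function of $(K_a,\dots,K_b)$ belongs to $\mathcal V([a-L_0,b+L_0])$.*

*Proof.* *Step 1: constant sequences.* Let $I$ have length $(2p+1)q+p$. We claim that the restrictions of $\mathcal V(I)$ to constant sequences are dense in $C(\mathbb K)$.

Each permitted $z$ defines a linear functional $\ell_z(\sigma)=z^\top J(\sigma)z$ on the vector space of symbols. Split the permitted support into $q$ intervals of length $2p+1$. Let $z^\circ$ equal the $i$th unit vector at the centre of the $i$th interval, and zero elsewhere. At that centre and the next $p$ times, $J(\sigma)z^\circ$ displays the $i$th columns of all the blocks of $\sigma$. Thus no nonzero $\sigma$ is annihilated by the range of the derivative of $z\mapsto\ell_z$ at $z^\circ$.

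This derivative is therefore onto, and the $\ell_z$ fill an open set. If a signed measure on $\sigma(\mathbb K)$ annihilates all $\exp(-\ell_z/2)$, its Laplace transform vanishes on an open set, so the measure is zero. The Hahn–Banach theorem proves the claim.

*Step 2: one change-point.* Let $k$ be continuous on $\mathbb K^2$ and zero on the diagonal. We claim that $k(K_{-1},K_0)\in\mathcal V(I_*)$, for a fixed interval $I_*$ of length $L_0$.

Build $I_*$ from five adjacent pieces. The central piece is $[-p-1,p]$. On each side place a *probe* of length $2p+1$, followed by a *reference* of length $(2p+1)q+p$. Let $M$ be the union of the three middle pieces. At most one change occurs within $I_*$. Write $u,v$ for the values of $K$ at its left and right ends.

For $\zeta\in(\mathbb R^q)^{p+1}$, let $\Delta_\zeta$ be $\zeta^\top J\zeta$ with $\zeta$ placed in the right probe, minus the same quantity for the left probe. This difference vanishes unless a change occurs within $M$. In that event $K$ equals $u$ throughout the left reference and $v$ throughout the right one. Step 1 and the product property therefore give

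$$\Delta_\zeta\,g\,H(u,v)\in\mathcal V(I_*)\qquad\text{for all }g\in\mathcal V([-p-1,p]),\ H\in C(\mathbb K^2). \tag{B1}$$

Indeed, $H$ can be approximated by sums of products, and the errors on nonconstant references are multiplied by zero.

For each possible change position $\tau$ within $M$, let $J^\tau(u,v)$ correspond to $K_t=u$ for $t<\tau$ and $K_t=v$ for $t\ge\tau$. If $u\ne v$ and $\tau\ne0$, then $J^\tau$ and $J^0$ differ on $[-p-1,0]^2$. To see this, note that their difference is, up to sign, a sum of consecutive translates of $v-u$. Order the entries $(s,s')$ by $\max(s,s')$. If $\tau<0$, a highest nonzero entry of the translate at $t=-1$ cannot be cancelled. If $\tau>0$, a lowest nonzero entry of the translate at $t=0$ cannot be cancelled.

Fix $u_0\ne v_0$. We can now choose $z$ supported in $[-p-1,0]$ such that the numbers $\lambda_\tau(u,v)=z^\top J^\tau(u,v)z$ satisfy $\lambda_\tau\ne\lambda_0$ near $(u_0,v_0)$, for all $\tau\ne0$. Since $\sigma$ is injective, we can also choose $\zeta$ such that

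$$\delta(u,v)=\zeta^\top J\big(\sigma(v)-\sigma(u)\big)\zeta$$

is nonzero near this point. If $k$ is supported in a sufficiently small neighbourhood of $(u_0,v_0)$, then

$$k(K_{-1},K_0)=\Delta_\zeta\,\frac{k(u,v)}{\delta(u,v)}\prod_{\tau\ne0}\frac{z^\top Jz-\lambda_\tau(u,v)}{\lambda_0(u,v)-\lambda_\tau(u,v)},$$

with the right side read as zero outside the support of $k$. Both sides equal $k(u,v)$ for a change at zero, and both vanish otherwise. Expanding the product gives a sum of terms of the form (B1). A partition of unity and uniform approximation prove the claim.

*Step 3: many change-points.* Let $\mathcal A$ be the span of the nonempty products $\prod_ik_i(K_{\tau_i-1},K_{\tau_i})$, where the $\tau_i\in(a,b]$ are distinct and each $k_i$ vanishes on the diagonal. If two of the $\tau_i$ are less than $L$ apart, the product is zero. Otherwise the intervals $\tau_i+I_*$ are disjoint. In both cases the product belongs to $\mathcal V([a-L_0,b+L_0])$.

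The space $\mathcal A$ is an algebra. It separates the nonconstant segments $(K_a,\dots,K_b)$ and has no common zero among them. By the Stone–Weierstrass theorem, its closure contains every continuous function that vanishes on constant segments.

Finally, let $\Psi$ be any continuous function of the segment. By Step 1, some $g\in\mathcal V([a,b])$ is within $\epsilon$ of $\Psi$ on constant segments. The function $\Psi-g-(\Psi-g)(K_a,\dots,K_a)$ vanishes on them. Hence $\Psi$ is within $\epsilon$ of $\mathcal V([a-L_0,b+L_0])$. □

***Theorem B2.*** *(a) If $L\ge(4p+2)(d+2)$, the map $\pi\mapsto P_\pi$ is injective on the invariant laws on $\mathcal P_L$, and every continuous $\varphi$ is estimable on $\mathcal P_L$.*

*(b) If $p=1$, there are no conditioning channels and $L\ge6m+12$, then $F$ is estimable on $\mathcal P_L^c$.*

*Proof.* (a) Take $q=d$ and $K_t=|Q_t^{-1/2}(z_t-A_tZ_{t-1})|^2$. The symbol consists of the Fourier coefficients of $\Xi$. It determines the stationary law and hence the model, so Lemma B1 applies.

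Put $\kappa_t=\det(2\pi Q_t)^{-1/2}$. By (A3), $P_\pi$ determines

$$\int w\,\kappa_1\cdots\kappa_N\,g\,d\pi\qquad\text{for every }g\in\mathcal V([1,N]).$$

For large $N$, let $\Psi$ be a continuous function of $\theta_{L_0+1},\dots,\theta_{N-L_0}$. The lemma allows the choice $g=\Psi/(\kappa_{L_0+1}\cdots\kappa_{N-L_0})$. Thus $P_\pi$ determines $\int w_N\Psi\,d\pi$, where $w_N$ is $w$ multiplied by the $2L_0$ remaining factors. In particular, $c\le w_N\le C$ uniformly in $N$.

Let $\pi$ be ergodic, and let $\varphi$ be continuous and depend on finitely many coordinates. Let $\Psi_N$ be the average of its shifts that fit in $[L_0+1,N-L_0]$. The ergodic theorem gives $\Psi_N\to\int\varphi\,d\pi$ in $L^1(\pi)$. Consequently,

$$\frac{\int w_N\Psi_N\,d\pi}{\int w_N\,d\pi}\longrightarrow\int\varphi\,d\pi.$$

The left side is determined by $P_\pi$, so ergodic laws are identified. Lemma A1 and the first paragraph of its proof give both assertions.

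(b) For ergodic $\pi$, the matrix $Q$ is identified. Set $x_t=0$ in (A3), and use the restricted forms

$$K_t=y_t^\top(Q^{-1})_{yy}y_t-2y_t^\top(Q^{-1}A_t)_{yy}y_{t-1}+y_{t-1}^\top(A_t^\top Q^{-1}A_t)_{yy}y_{t-1}.$$

Since $Q$ is fixed, the symbol determines the form. The forms change only at change-points of $\theta$. The argument for (a), with $q=m$, therefore identifies the law of $K_0$. By (3), $K_0$ and $Q$ determine $F(\theta_0)$. Lemma A1 completes the proof. □

## Appendix C: Rates of convergence

*Accuracy of the secant estimator.*

***Lemma C1.*** *The projection $\Pi_v$ exists and is analytic in $v$. Moreover:*

*(i) $h(u,v;u)=f(u)$ for all stable models $u,v$;*

*(ii) if $\theta_t=v$, then $h(u,v;E_\theta X_t)=f(v)$ for all $u$, whatever the earlier parameters.*

*Proof.* Let $\mathbf A$ be the companion matrix of $v$. If $H_vYH_v^\top$ is block Toeplitz, comparison of its upper left and lower right blocks of size $pd$ gives $\mathbf AY\mathbf A^\top=Y$. Stability forces $Y=0$. The two subspaces have dimensions $pd^2+d(d+1)/2$ and $pd(pd+1)/2$, which add up to the dimension of all symmetric matrices of size $(p+1)d$. They are therefore complementary, and $\Pi_v$ is analytic.

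Since $\Pi_vu=u$, assertion (i) is the fundamental theorem of calculus. If $\theta_t=v$, both $E_\theta X_t$ and $v$ have the form $H_vYH_v^\top+\operatorname{diag}(Q(v),0)$. Hence $\Pi_vE_\theta X_t=v$, which gives (ii). □

***Theorem C2.*** *If $f$ is analytic on the stable models, the estimator (6) satisfies, for all $T$ and $L$,*

$$\sup_{\theta\in\mathcal P_L}E_\theta|\hat f-\bar f_T|\le C\big(T^{-1/2}+e^{-c\sqrt L}\big).$$

*Proof.* The bound is trivial if $n<2p$, so assume that $n\ge2p$. Give the bounded holomorphic functions on $\mathcal U$ the supremum norm. Cauchy's estimate and polarisation give

$$\frac1{j!}\big|D^jg(\bar u)[W_1,\dots,W_j]\big|\le2^{-j}\|g\|\qquad(\bar u\in\mathcal C,\ |W_i|\le r). \tag{C1}$$

It follows that $\|\mathcal L_t^\pm\|\le2$, and clearly $\mathcal L_t^\pm1=1$. Nearest-point maps onto convex sets are contractions, and $Y_i$ enters only the terms with $j\ge i$. Thus (C1) also shows that $\mathcal L_t^\pm$ is Lipschitz in $Y_i$, in the dual norm, with constant $C2^{-i}$.

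*Variance.* The gradient of $\sum_t\hat f_t$ with respect to $X_s$ is bounded by

$$C+C\sum_{\pm}\sum_{i=0}^n\frac{2^{-i}}n\sum_t(1+|X_t|).$$

The inner sum has at most $n$ terms, namely those $t$ whose $i$th block on the given side contains $s$. This bound has uniformly bounded fourth moment. Each observation enters $p+1$ of the $X_s$, with derivative at most $C|V_s|$. By (A2), $\operatorname{Var}\hat f\le C/T$.

*Decoupling.* Truncate (A1) to $j\le n/2$, and mark the resulting quantities with a tilde. The Lipschitz bounds show that this changes $E\hat f_t$ and $EX_t$ by $O(e^{-cn})$. Since $p+n/2\le n$, the gaps make $\tilde X_t$ and all the block averages independent. Put $\mu^\pm=E\tilde{\mathcal L}_t^\pm$. As $h$ is affine in $X$,

$$E\hat f_t=(\mu^-\otimes\mu^+)\,h(\cdot,\cdot\,;EX_t)+O(e^{-cn}),\qquad\|\mu^\pm\|\le2,\quad\mu^\pm1=1. \tag{C2}$$

*A side without changes.* Let $N=2n(n+1)$, and suppose that $\theta\equiv v$ on $[t,t+N]$. The blocks on the right then satisfy $E\tilde Y_i=v+O(e^{-cn})$. Each entry of $\tilde Y_i$ is a quadratic form $\varepsilon^\top M\varepsilon$ with $\|M\|\le C/n$ and $\|M\|_F^2\le C/n$. The Hanson–Wright inequality bounds the probability of a deviation $a$ from the mean by $2\exp(-c\min\{a^2/\|M\|_F^2,\ a/\|M\|\})$ (Rudelson and Vershynin, 2013). Hence

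$$P(|\tilde Y_i-v|>r/2)\le Ce^{-cn}.$$

Condition on a value of $\tilde Y_0$ within $r/2$ of $v$, so that $|\bar u-v|\le r/2$. The $W_i$ are then independent, and the Cauchy–Schwarz inequality shows that their means are $v-\bar u+O(e^{-cn})$. By multilinearity and (C1), the conditional mean of $\tilde{\mathcal L}_t^+g$ differs by $O(e^{-cn})\|g\|$ from the Taylor polynomial of $g$ about $\bar u$, evaluated at $v$. The Taylor remainder is at most $2^{-n}\|g\|$. Therefore

$$\|\mu^+-\delta_v\|\le Ce^{-cn},$$

where $\delta_v$ denotes evaluation at $v$. In the same way, if $\theta\equiv u$ on $[t-N-n,t]$, then $\|\mu^--\delta_u\|\le Ce^{-cn}$ and $EX_t=u+O(e^{-cn})$.

*Bias.* Since $L\ge9n^2\ge2N+n$, the path is constant on at least one of these two intervals. If it is constant on the right, apply Lemma C1(ii) in (C2). If it is constant on the left, apply Lemma C1(i). In either case the functional from the other side acts on a constant, and

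$$|E\hat f_t-f(\theta_t)|\le Ce^{-cn}.$$

The omitted end terms contribute $O(n^2/T)=O(T^{-1/2})$. The choice of $n$ completes the proof. □

Two constant paths at distance of order $T^{-1/2}$ have bounded Kullback–Leibler divergence. Taking them along the gradient at a point where $\nabla F\ne0$ gives the usual bound $R_T(F,\mathcal P_L)\ge cT^{-1/2}$. Theorem C2 is thus optimal for $L\ge C\log^2T$.

*Necessity of a growing dwell time.*

***Theorem C3.*** *For every fixed $L$, $\sqrt T\,R_T(F,\mathcal P_L)\to\infty$.*

*Proof.* Use one channel of $x$ and one of $y$, and let all other channels be unit white noise. Divide time into cycles of length $2L$. Within a cycle, the two channels have noise covariance $I/\kappa$. The first $L$ steps have $A=0$. In the last $L$ steps, $y_{t-1}$ enters $x_t$ with coefficient $b$ and $y_t$ with coefficient $a$.

The cycles are independent. With $\eta=(\kappa,a,b)$, one cycle has density

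$$p_\eta=(\kappa/2\pi)^{2L}\exp(-\kappa q_{a,b}/2),$$

where $q_{a,b}$ is the sum of squared residuals. This form is positive definite for all real $a,b$. By (3), the causality in the second half of the cycle is

$$F(\eta)=\log\frac{s+\sqrt{s^2-4a^2}}2,\qquad s=1+a^2+b^2. \tag{C3}$$

Let $U$ be a small real ball about $\eta_0=(1,0,0)$, so that $p_\eta/p_{\eta_0}\in L^2(p_{\eta_0})$ on $U$.

Suppose that the theorem fails. Then, for infinitely many $N$, the mean of $F(\eta_1),\dots,F(\eta_N)$ can be estimated from $N$ cycles with risk at most $C_1/\sqrt N$, where $C_1$ may depend on $L$.

Let $\mu$ be a finitely supported signed measure on $U$ of total mass zero. Let its positive and negative parts $\mu^\pm$ have mass $M$, and let $\|\mu\|_*$ be the $L^2(p_{\eta_0})$ norm of $\int p_\eta\,d\mu/p_{\eta_0}$. Fix $k>2\|\mu\|_*$, put $\epsilon=1/(k\sqrt N)$, and draw the $\eta_i$ independently from one of

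$$\nu_\pm=(1-\epsilon M)\delta_{\eta_0}+\epsilon\mu^\pm.$$

For large $N$, the $\chi^2$ divergence between the two laws of a cycle is at most $2\epsilon^2\|\mu\|_*^2\le1/(2N)$. The laws of $N$ cycles are therefore within total variation $1/2$. The expectations of the target differ by $\epsilon|\int F\,d\mu|$, and its variance under either prior is $O(\epsilon/N)=o(1/N)$. The two Bayes risks thus add up to at least $\frac12\epsilon|\int F\,d\mu|-o(N^{-1/2})$. Letting $N\to\infty$ and then decreasing $k$, we obtain

$$\Big|\int F\,d\mu\Big|\le8C_1\|\mu\|_*.$$

By the Hahn–Banach and Riesz theorems, and after adding a constant, there is $g\in L^2(p_{\eta_0})$ such that $G(\eta)=\int g\,p_\eta$ equals $F(\eta)$ on $U$. By the Cauchy–Schwarz inequality, $G$ is holomorphic on

$$\mathcal O=\{\eta\in\mathbb C^3:\ 2\operatorname{Re}(\kappa q_{a,b})-q_{0,0}\succ0\}.$$

Since $q_{1,0}\succ0$, we can choose $a_*\in(0,1)$ so close to one that $\operatorname{Re}q_{a_*,it}\succ0$ for $0\le t\le1-a_*$. For sufficiently large $\kappa_*$, the polygonal path

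$$(1,0,0)\to(\kappa_*,0,0)\to(\kappa_*,a_*,0)\to(\kappa_*,a_*,i(1-a_*))$$

lies in $\mathcal O$. Before its endpoint we have $s>2a\ge0$, so (C3) continues analytically and agrees with $G$. At the endpoint, however, $\partial_bF=2b/\sqrt{s^2-4a^2}$ becomes unbounded. This contradicts the holomorphy of $G$ there. □

## Appendix D: Indistinguishable models with short regimes

***Lemma D1.*** *Let $P$ be a real polynomial in a $d\times pd$ matrix that vanishes at*

$$M=\sum_{t=1}^L\xi_tZ_{t-1}^\top$$

*for all $\xi_1,\dots,\xi_L$ and $z_{1-p},\dots,z_{L-1}$ in $\mathbb R^d$. Put $\mathcal D=P(\partial/\partial A)$. If $f$ is smooth and $\mathcal Df(A,I)$ does not vanish identically near $A=0$, then $f$ is not estimable on $\mathcal P_L^c$.*

*Proof.* By Fourier inversion, the likelihood of a block,

$$\ell(A)=\prod_{t=1}^L\mathsf N_I(z_t-A_tZ_{t-1}),$$

is a superposition of the functions $\exp(-i\langle M,A\rangle)$ with rapidly decreasing weights. Since $P(sM)=0$ for all real $s$, also $P(-iM)=0$. Hence $\mathcal D\ell=0$ for all data and all initial states. Moreover, $\mathcal D1=P(0)=0$.

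Choose a smooth $\chi$ supported near zero with $\int\chi\,\mathcal Df\,dA\ne0$. The signed density $\mathcal D^*\chi$ has total mass zero. Its normalised positive and negative parts are probability laws $\nu_\pm$ such that

$$\int\ell\,d\nu_+=\int\ell\,d\nu_-\quad\text{for all data},\qquad\int f\,d\nu_+\ne\int f\,d\nu_-.$$

Take $Q=I$ throughout and $A_t=0$ for $t\le0$. Draw the coefficients of successive blocks independently from $\nu_+$, or independently from $\nu_-$. The data have the same law in the two cases, while $\bar f_T$ converges to different constants. □

***Theorem D2.*** *(a) If $L<m$, then $F$ is not estimable on $\mathcal P_L^c$.*

*(b) If $p\ge2$, then $F$ is not estimable on $\mathcal P_1^c$.*

*(c) If $2L\le p(d-1)$, some polynomial in $A$ is not estimable on $\mathcal P_L^c$.*

*Proof.* (a) The matrix $M$ has rank less than $m$. We may therefore take $\mathcal D=\det(\partial/\partial D)$, where $D$ is the lag-one $yy$-block of $A$. Let the only nonzero coefficients be $D$ and a row $b^\top$ from $y_{t-1}$ to one target channel. By (2),

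$$F=b^\top\Gamma(D)b+O(|b|^3),\qquad\Gamma(D)=\sum_{k\ge0}D^k(D^k)^\top.$$

If $\mathcal DF$ vanished near zero, taking the Laplacian in $b$ at $b=0$ would give $\mathcal D\operatorname{tr}\Gamma=0$. Expand

$$\operatorname{tr}\Gamma(sI+Y)=\sum_k\sum_{i,j}\binom ki\binom kj s^{2k-i-j}\sum_{\alpha,\beta}(Y^i)_{\alpha\beta}(Y^j)_{\alpha\beta}.$$

At $Y=0$, the operator $\mathcal D$ extracts the signed sum of the coefficients of the monomials $\prod_\alpha Y_{\alpha,\tau(\alpha)}$, over permutations $\tau$. Terms with $i,j\ge1$ contain two factors from the same row and contribute nothing. The two remaining terms of degree $m$ involve $\operatorname{tr}Y^m$, in which each of the $(m-1)!$ cycles of length $m$ occurs $m$ times. Hence, for small $s>0$,

$$\mathcal D\operatorname{tr}\Gamma(sI)=2(-1)^{m-1}m!\sum_{k\ge m}\binom kms^{2k-m}\ne0.$$

Lemma D1 applies.

(b) Use one source channel. Let its first two lags enter one target channel with coefficients $b_1,b_2$, and its own equation with coefficients $a_1,a_2$. Since $M$ has rank at most one, we may take $\mathcal D=\partial_{b_1}\partial_{a_2}-\partial_{b_2}\partial_{a_1}$.

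The source has variance $1+O(|a|^2)$ and lag-one covariance $a_1+O(|a|^2)$. Also, $F$ is even in $b$. Thus (2) gives $F=b_1^2+b_2^2+2a_1b_1b_2$, up to terms of degree at least four. The linear term of $\mathcal DF$ is $-2b_1$, and Lemma D1 applies.

(c) The $pd^2$ entries of $M$ are polynomials in $(2L+p-1)d<pd^2$ variables. They satisfy a nonzero polynomial relation $P=\sum_\alpha c_\alpha M^\alpha$. For $f=P$, we have $\mathcal Df(0)=\sum_\alpha\alpha!\,c_\alpha^2>0$, and Lemma D1 applies again. □

## Appendix E: Arbitrary time variation

***Theorem E1.*** *On $\mathcal P_1^c$, causality is always detectable, and $F$ is estimable if and only if $p=m=1$. On $\mathcal P_1$, causality is not detectable and $F$ is not estimable.*

*Proof.* Let $\pi$ be ergodic on $\mathcal P_1^c$, so that $Q$ is identified. Fix $\xi\in\mathbb R^d$, $Z\in\mathbb R^{pd}$ and $N>p$. In (A3), take

$$z_t=0\ \ (t<N-p),\qquad Z_{N-1}=sZ,\qquad z_N=Q\xi/s.$$

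Expanding the Gaussian exponents gives

$$\lim_{s\to0}\frac{\Lambda_N(z)}{\prod_{t=1}^N\mathsf N_Q(z_t)}=\int w\,\exp(\xi^\top A_NZ)\,d\pi.$$

Average over $N$ and divide by $\int w\,d\pi$. By the ergodic theorem, this identifies $\int\exp(\xi^\top A_0Z)\,d\pi$. Taking $Z$ to be a unit vector identifies the law of each column of $A_0$. By Lemma A1, every continuous function of one column and $Q$ is estimable.

If $p=m=1$, then $F$ is such a function. In all other cases, Theorem D2(a) or (b) shows that $F$ is not estimable.

For any $p$ and $m$, the squared norm $\|B\|_F^2$ is a sum of functions of single columns, so it is estimable. By (2), $F=0$ exactly when $B=0$, and $F\le C\|B\|_F^2$ on $\Theta$. The time average of $\|B\|_F^2$ is therefore zero under the null hypothesis and at least $\delta/C$ under the alternative. This proves detectability.

Now allow the noise to vary. For small $r>0$ and a uniform angle $\alpha$, put

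$$\Sigma(\alpha)=I+r\begin{pmatrix}\cos\alpha&\sin\alpha\\\sin\alpha&-\cos\alpha\end{pmatrix},\qquad\Sigma'(\alpha)=(1+r\cos\alpha)I.$$

If $\xi\in\mathbb R^2$ has polar angle $\beta$, then $\xi^\top\Sigma(\alpha)\xi=|\xi|^2(1+r\cos(\alpha-2\beta))$. This has the same law as $\xi^\top\Sigma'(\alpha)\xi$. The two centred Gaussian mixtures thus have the same characteristic function.

Use one source channel and one target channel, with white noise elsewhere. Given independent uniform angles $\alpha_t$, let the pairs $(y_{t-1},x_t)$ be independent, with covariances $\Sigma(\alpha_t)$ in the first model and $\Sigma'(\alpha_t)$ in the second. Regressing $x_t$ on $y_{t-1}$ represents both in the form (1), with parameters in $\Theta$.

The data have the same law in the two models. In the second, $\bar F_T=0$. In the first, $F(\theta_t)$ is an almost surely positive function of $(\alpha_t,\alpha_{t+1})$, so $\bar F_T$ converges to a positive constant. Neither detection nor estimation is possible. □
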